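# Robust distributed control of constrained linear systems from local measurements: synthesis is undecidable with any margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design conditions for robust distributed control of constrained linear systems are usually only sufficient. This work shows that no algorithmic test can be complete, even up to a constant factor, when each agent acts on the history of its own and its neighbours' states. We construct a single graph with the following property. For every $C\ge 1$, no algorithm distinguishes networks on this graph that a finite-state controller keeps within their constraints from networks on which every local controller fails under disturbances $C$ times smaller. The agents are scalar, the state matrix is nilpotent, and the constraint and disturbance sets are boxes centred at the origin. Some networks on the same graph can be kept within their constraints by a local controller, but not by a computable one. In contrast, the largest tolerable disturbance can be computed to any accuracy if the local laws are memoryless, or if every measurement reaches every agent within a bounded delay.

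## 1 Introduction

Robust model predictive control (MPC) relies on a feedback law that keeps states and inputs admissible under unknown-but-bounded disturbances (Mayne, Seron, & Raković, 2005). For a centralised linear system, the best worst-case performance of such a law can be approximated by set iterations (Shamma, 1996), although even checking control invariance of a polytope is coNP-complete (Villanueva & Houska, 2026).

In distributed MPC (DMPC), the laws behind tubes and terminal sets use the states of neighbouring agents only. Conte, Jones, Morari, and Zeilinger (2016) and Darivianakis, Eichler, and Lygeros (2020) reduced the resulting conservatism by adapting local terminal sets online. Wang and Manzie (2020) added disturbances and gave matrix inequalities for local gains and robust local sets. Related methods use separable invariant sets (Nilsson & Ozay, 2016) or assume-guarantee contracts (Ghasemi, Sadraddini, & Belta, 2022). When these conditions fail, the designer does not learn whether a better local controller exists.

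Restricted information is known to make linear control difficult. Optimal controllers can be nonlinear (Witsenhausen, 1968). A discrete version of that example is NP-complete (Papadimitriou & Tsitsiklis, 1986), and decentralised stabilisation by bounded static gains is NP-hard (Blondel & Tsitsiklis, 1997). These results leave room for slow but complete design methods. Löfberg (2026) proved that global asymptotic stability of a given linear MPC loop is undecidable, which is an exact question of analysis.

Distributed synthesis is undecidable for finite-state plants with logical specifications (Peterson & Reif, 1979; Pnueli & Rosner, 1990; see also Yin, 2026). In those proofs, the plant or the specification stores discrete information forever and checks non-convex conditions on it. A stable linear plant with box constraints does neither. A large margin also lets a controller move gradually from one behaviour to another. To our knowledge, it was not known whether a complete synthesis method exists for linear networks when such a margin is allowed.

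This work shows that no such method exists. All results concern deterministic controllers, box constraints and a zero initial state. Specifically,

- We prove that the largest disturbance tolerated by local controllers with memory cannot be approximated within any constant factor, for scalar agents on one fixed graph (Theorem 3 and Corollary 1);
- We exhibit networks on this graph whose safe local controllers are all non-computable (Theorem 3), and show that feasibility over a computable horizon does not imply feasibility for all time (Corollary 2);
- We show that approximation is possible for memoryless local laws, and whenever all measurements are shared with bounded delay (Theorem 4).

The main step is to force arbitrary nonlinear controllers, through box constraints alone, to apply gains that satisfy prescribed quadratic equations. It borrows the additivity test of Blum, Luby, and Rubinfeld (1993) and the stability of additive functions studied by Hyers (1941). The equations then encode a two-player consistency check in the style of Peterson and Reif (1979) and Pnueli and Rosner (1990).

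Section 2 states the problem and Section 3 constructs the networks. Their closed-loop properties are given in Section 4 and the results on synthesis in Section 5. Section 6 gives a small example and Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, and $a=b\pm c$ for $|a-b|\le c$. Absolute values and inequalities of vectors are componentwise, and $\|\cdot\|$ is the induced $\infty$-norm. The sequence $\mathbf 1_k$ equals $1$ at index $k$ and $0$ elsewhere. Two disjoint sets of integers are *recursively inseparable* if no decidable set contains one and misses the other.

## 2 Problem statement

Consider $M$ agents on an undirected graph $\mathcal G$, and let $\mathcal N_i$ consist of $i$ and its neighbours. As in Wang and Manzie (2020), the dynamics are

$$x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+B_iu_i(k)+w_i(k),\qquad(1)$$

or, globally, $x(k+1)=Ax(k)+Bu(k)+w(k)$.

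**Assumption 1.** The matrices are rational and $x(0)=0$. The sets are $\mathcal X=\{|x|\le\bar x\}$, $\mathcal U=\{|u|\le\bar u\}$ and $\mathcal W=\{|w|\le\bar w\}$, where $\bar x,\bar u,\bar w$ are rational vectors with positive entries.

A *network* is a system (1) together with these sets.

**Definition 1 (Local controller).** A local controller is a family of arbitrary functions

$$u_i(k)=\kappa_{i,k}\big(x_{\mathcal N_i}(0),\dots,x_{\mathcal N_i}(k)\big).$$

It is:

- *memoryless* if $u_i(k)=\kappa_i(x_{\mathcal N_i}(k))$;
- *finite-state* if each agent has a memory with finitely many values, and its input and next memory are functions of its current memory and $x_{\mathcal N_i}(k)$;
- *computable* if it maps rational histories to rational inputs and an algorithm evaluates it on these histories.

A controller *tolerates* $\gamma\ge0$ if $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k$, for every disturbance sequence with values in $\gamma\mathcal W$. Let $\gamma_{\rm loc}$ be the supremum of the values tolerated by local controllers.

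**Remark 1.** By linearity, $\kappa$ tolerates $1/C$ if and only if $C\kappa(\cdot/C)$ keeps $(x,u)$ in $C\mathcal X\times C\mathcal U$ for all disturbances in $\mathcal W$. Thus $1/\gamma_{\rm loc}$ is the best worst-case weighted peak of the states and inputs.

**Problem 1.** Can $\gamma_{\rm loc}$ be computed, at least within a constant factor?

**Problem 2.** Which changes to the agents' information make the largest tolerable disturbance computable?

## 3 Networks based on gain equations

We first introduce equations for scalar gains that depend on two input streams. We then translate them into a circuit, and the circuit into a network. The index $k$ of gains and circuit signals is called the *round*, to distinguish it from the time of the network.

### 3.1 Gain systems

**Definition 2 (Gain system).** A gain system has finitely many gains $\theta_a$, each with a non-empty information set $J_a\subseteq\{1,2\}$. Six gains are named $\nu_{j,\sigma}$, with $j\in\{1,2\}$ and $\sigma\in\{0,1,2\}$, and $\nu_{j,\sigma}$ has information set $\{j\}$. There are finitely many equations, each of the form

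$$\ell(k)=0\qquad\text{or}\qquad\theta_a(k)\,\ell(k)=0\ \text{ with }J_a=\{1,2\}.\qquad(2)$$

Each equation has its own affine form

$$\ell(k)=c_0+\sum_a c_a\theta_a(k)+\sum_a c_a'\theta_a(k-1).$$

The coefficients are rational, and their absolute values sum to at most an integer $\beta\ge2$.

**Definition 3 (Exact solution).** Let $\sigma_1,\sigma_2$ range over all sequences of symbols from $\{0,1,2\}$. An exact solution gives each $\theta_a(k)\in[0,1]$, $k\ge0$, as a function of $\sigma_j(0),\dots,\sigma_j(k)$, $j\in J_a$, such that:

1. the equations (2) hold for all $k\ge1$;
2. $\nu_{j,\sigma}(k)=0$ whenever $\sigma_j(k)=\sigma$.

It is *finite-state* if each gain is the output of a finite automaton reading these symbols.

**Definition 4 (Approximate solution).** Let $\xi_1,\xi_2$ range over all sequences from some finite set $\Xi$. An approximate solution with error $e$ and bound $\Theta$ gives each $\theta_a(k)\in[-\Theta,\Theta]$, $k\ge0$, as a function of $\xi_j(0),\dots,\xi_j(k)$, $j\in J_a$, such that:

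1. the left-hand sides of (2) are at most $e$ in absolute value for all $k\ge1$;
2. for every $j,\sigma,k$ and every $\xi_j(0),\dots,\xi_j(k-1)$, some $\xi_j(k)\in\Xi$ gives $|\nu_{j,\sigma}(k)|\le e$.

Condition 2 lets the disturbance impose any symbol at any round.

### 3.2 Circuit of a gain system

A circuit is an ordered list of scalar signals, indexed by $k\in\mathbb Z$, of three kinds:

- A *source* is chosen by the disturbance and vanishes for $k<0$.
- A *sum* is a fixed linear combination of earlier-listed signals at rounds $k$ and $k-1$.
- A *decision* is chosen by an agent that reads specified earlier-listed signals up to round $k$.

Some signals are marked as *tests* and will be required to stay small.

Fix a gain system, an integer $C\ge1$ and a rational $e\in(0,1]$. Set

$$R=5C,\qquad \eta=\frac1{2\beta R},\qquad\delta=\frac1{96R},\qquad\varepsilon=\frac{e\eta}{1250}.\qquad(3)$$

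The sources are two inputs $\xi_1,\xi_2$, a probe $p$ and a mask $b$. For $j=1,2$, a decision $q_j$ reads $\xi_j$. For each gain, a decision $g_a$ reads $b$ and $q_{J_a}:=(q_j)_{j\in J_a}$. Its intended value is $\theta_ab$.

For a gain $\theta_a$ and a signal $s$, the *port* $[a,s]$ consists of four signals:

- a decision $F_{a,s}$ that reads $s$ and $q_{J_a}$;
- the sum $b+s$;
- a decision $H_{a,s}$ that reads $b+s$ and $q_{J_a}$;
- the sum $H_{a,s}-g_a-F_{a,s}$, which is a test.

The intended values are $F_{a,s}=\theta_as$ and $H_{a,s}=\theta_a(b+s)$. The rest of the circuit has three parts.

*Probing.* Add the sum $p^-(k)=p(k-1)$, and the ports $[a,p]$ and $[a,p^-]$ for every gain.

*Equations.* For each equation, add the sum

$$s_\ell(k)=\eta\Big(c_0\,p(k-1)+\sum_ac_aF_{a,p^-}(k)+\sum_ac_a'F_{a,p}(k-1)\Big).\qquad(4)$$

For an equation $\ell=0$, mark $s_\ell$ as a test. For an equation $\theta_a\ell=0$, add the port $[a,s_\ell]$ and mark $F_{a,s_\ell}$ as a test.

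*Symbols.* For each $j$, add the sum $y_j=\xi_j+\delta p$. For each $j$ and $\sigma$, add a decision $f_{j,\sigma}$ that reads only $y_j$, a decision $f^\circ_{j,\sigma}$ that reads only $\xi_j$, and the sum

$$s_{j,\sigma}=\eta\big(f_{j,\sigma}-f^\circ_{j,\sigma}-p/24\big).\qquad(5)$$

Add the port of the gain $\nu_{j,\sigma}$ and the signal $s_{j,\sigma}$, and mark its decision $F$ as a test.

### 3.3 Network realisation

Number the signals other than sources by $1,\dots,S$ in list order. Give the sources latency $d=1$, and signal number $n$ latency $d=2n+1$. Each signal is a scalar agent whose state at time $k+d$ is the value of the signal at round $k$. All variables are taken to be zero at negative times.

Suppose that a signal of latency $d$ uses a signal of latency $d'$ with lag $l\in\{0,1\}$. Join their agents by a new path with $d-d'-1+l$ interior agents, called *relays*. This number lies between $1$ and $2S$. A path is included even when its coefficient is zero. These paths are the only edges.

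Every agent has $B_i=1$. The row of $A$ for a relay copies the preceding agent on its path. The row for a sum applies its coefficients to the last relays of its incoming paths. The rows for sources and decisions are zero. The dependence is acyclic, so $A$ is nilpotent.

Set $\zeta=\delta\varepsilon/C$ and $\rho=\zeta/(2S)$, and choose the following bounds.

| Agent | $\bar x_i$ | $\bar u_i$ | $\bar w_i$ |
|---|---|---|---|
| source | $5$ | $\rho/C$ | $2$ |
| sum or relay | $5$ | $\rho/C$ | $\rho$ |
| decision | $5$ | $5$ | $\rho$ |

For every test, replace $\bar x_i$ by $\varepsilon/C$. The resulting network satisfies Assumption 1. Its graph does not depend on $C$, on $e$ or on the values of the coefficients.

The negative results will also allow some communication. For $j=1,2$, let team $j$ consist of the agents $q_j$, $f_{j,\sigma}$, $f^\circ_{j,\sigma}$, and all $g_a,F_{a,s},H_{a,s}$ with $J_a=\{j\}$. The other agents form team 3. In a *team controller*, each agent has its local information and also receives all measurements of its teammates with delay $2S+1$. Every local controller is a team controller.

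## 4 Properties of the closed-loop system

The next two results relate the network of Section 3 to its gain system.

**Theorem 1 (Robust constraint satisfaction).** *If the gain system has an exact solution, then a local controller tolerates $1$. The controller is finite-state if the solution is. If the equations in Definition 3 hold only for $1\le k<T$, the constraints are still satisfied up to time $T$.*

*Proof.* See Appendix A.1.

The converse assumes no continuity or measurability of the controller.

**Theorem 2 (Rigidity).** *If a team controller tolerates $1/C$, then the gain system has an approximate solution with error $e$ and bound $10C$. If the controller is computable, the solution is rational and computable.*

*Proof.* See Appendix A.2.

## 5 Synthesis and design for robust distributed control

### 5.1 Encoding of tilings

A tile set is a finite set $\mathcal T$ with relations $\mathcal H,\mathcal V\subseteq\mathcal T^2$. A *tiling* is a map $t:\mathbb N^2\to\mathcal T$ such that

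$$(t(m,n),t(m+1,n))\in\mathcal H,\qquad(t(m,n),t(m,n+1))\in\mathcal V$$

for all $m,n$. Given tiles $\mathsf O,\mathsf I,\mathsf E$ and $L\ge1$, an *$L$-tiling* is a tiling whose bottom row begins with $\mathsf O\,\mathsf I^{L-1}\mathsf E$.

The next lemma collects classical constructions (Kleene, 1952; Büchi, 1962; Hanf, 1974) in the form needed here.

**Lemma 1.** *There are a tile set and recursively inseparable sets $\mathrm{Acc},\mathrm{Rej}\subseteq\{2,3,\dots\}$ with the following properties.*

*(a) Only $\mathsf I$ and $\mathsf E$ can follow $\mathsf O$ or $\mathsf I$ horizontally. In an $L$-tiling, these three tiles occur only in the first $L+1$ places of the bottom row.*

*(b) If $L\in\mathrm{Acc}$, there are $Q>L$ and an $L$-tiling with $t(m,n)=t(\min(m,Q),\min(n,Q))$.*

*(c) If $L\in\mathrm{Rej}$, there is no $L$-tiling. However, the rows $0,\dots,T_L$ can be tiled with the required beginning and with property (a), where $T_L$ has no computable upper bound on $\mathrm{Rej}$.*

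*(d) A $1$-tiling exists, but none is computable.*

*Proof.* See Appendix B.1.

Identify the tiles with distinct multiples of $1/|\mathcal T|$ in $[0,1]$. We interpret the symbols $0,1,2$ as "return to the origin", "move right" and "move up". Each of two players follows its own symbols and reports the tile at its position. A monitor compares them using a state $r\in\{\mathrm{eq},\mathrm{sw},\mathrm{off}\}$. From state $r'$ and symbols $(\sigma_1,\sigma_2)$, it moves to:

- $\mathrm{eq}$ if $\sigma_1=\sigma_2=0$, or if $r'=\mathrm{eq}$ and $\sigma_1=\sigma_2$, or if $r'=\mathrm{sw}$ and $(\sigma_1,\sigma_2)=(2,1)$;
- $\mathrm{sw}$ if $r'=\mathrm{eq}$ and $(\sigma_1,\sigma_2)=(1,2)$;
- $\mathrm{off}$ otherwise.

Let $\Lambda$ be the set of *labels* $\lambda=(\sigma_1,\sigma_2,t_1,t_2,r)$ satisfying

$$\sigma_1=0\Rightarrow t_1=\mathsf O,\qquad\sigma_1=\sigma_2=0\Rightarrow r=\mathrm{eq},\qquad r=\mathrm{eq}\Rightarrow t_1=t_2.$$

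A label $\lambda'$ *may precede* $\lambda$ if three conditions hold:

- the monitor moves from $r'$ to $r$ on $(\sigma_1,\sigma_2)$;
- $(t_1',t_1)\in\mathcal H$ when $\sigma_1=1$;
- $(t_1',t_1)\in\mathcal V$ when $\sigma_1=2$.

The gain system $\mathcal E_L$ has gains $\nu_{j,\sigma}$ and $\tau_j$ with information set $\{j\}$. It also has gains $\mu_\lambda$, $\lambda\in\Lambda$, and a counter $\chi$, with information set $\{1,2\}$. Its equations are $\sum_\lambda\mu_\lambda(k)-1=0$ and, for every $\lambda\in\Lambda$ and $j=1,2$,

$$\begin{aligned}
\mu_\lambda(k)\,(\nu_{j,\sigma}(k)-1)&=0&&\text{if }\sigma\ne\sigma_j,&&(6a)\\
\mu_\lambda(k)\,(\tau_j(k)-t_j)&=0,&&&&(6b)\\
\mu_\lambda(k)\,\mu_{\lambda'}(k-1)&=0&&\text{if }\lambda'\text{ may not precede }\lambda,&&(6c)\\
\mu_\lambda(k)\,\chi(k)&=0&&\text{if }t_1=\mathsf O,&&(6d)\\
\mu_\lambda(k)\,(\chi(k)-\chi(k-1)-1/L)&=0&&\text{if }t_1\in\{\mathsf I,\mathsf E\},&&(6e)\\
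\mu_\lambda(k)\,(\chi(k)-1)&=0&&\text{if }t_1=\mathsf E.&&(6f)
\end{aligned}$$

We may take $\beta=|\Lambda|+1$. The integer $L$ enters only through the coefficient in (6e).

**Lemma 2.** *Let $C\ge1$ be an integer and $e=1/(30CL^2|\Lambda|^2)$.*

*(a) An $L$-tiling yields an exact solution of $\mathcal E_L$. It is finite-state for a tiling as in Lemma 1(b).*

*(b) An approximate solution of $\mathcal E_L$ with error $e$ and bound $10C$ yields an $L$-tiling. The tiling is computable if the solution is rational and computable.*

*Proof.* See Appendix B.2.

### 5.2 Synthesis of local controllers

Let $\Sigma(L,C)$ be the network of Section 3 for $\mathcal E_L$, with $e$ as in Lemma 2. It is computable from $L$ and $C$. The following theorem answers Problem 1.

**Theorem 3 (Undecidability with any margin).** *All networks $\Sigma(L,C)$ have the same graph $\mathcal G_*$, scalar agents, $B=I$ and nilpotent $A$. For every integer $C\ge1$:*

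*(i) If $L\in\mathrm{Acc}$, a finite-state local controller tolerates $1$.*

*(ii) If $L\in\mathrm{Rej}$, no local or team controller tolerates $1/C$.*

*(iii) If $L=1$, a local controller tolerates $1$, but no computable local or team controller tolerates $1/C$.*

*Consequently, for each fixed $C$, no algorithm distinguishes the networks on $\mathcal G_*$ with the property in (i) from those with the property in (ii).*

*Proof.* See Appendix B.3.

Here and below, an algorithm must terminate on every network on $\mathcal G_*$. Its answer may be arbitrary when neither property holds.

**Corollary 1.** *No algorithm approximates $\gamma_{\rm loc}$ within a constant factor for all networks on $\mathcal G_*$. Moreover, suppose that a design algorithm returns a rational $\hat\gamma\le\gamma_{\rm loc}$ for each of these networks. Then, for every $C$, there is a network with $\hat\gamma\le1/C$ for which a finite-state local controller tolerates $1$.*

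**Corollary 2.** *For every computable $T:\mathbb N\to\mathbb N$ and every $C$, there is an $L$ with the following property. A local controller for $\Sigma(L,C)$ satisfies the constraints up to time $T(L)$ for all disturbances in $\mathcal W$, but no local controller tolerates $1/C$.*

*Proof.* See Appendix B.3 for both corollaries.

### 5.3 Synthesis without memory or with shared measurements

We now turn to Problem 2. Given delays $D_{ij}\in\mathbb N$, a *sharing controller* lets $u_i(k)$ be any function of the values $x_j(t)$ with $t\le k-D_{ij}$, over all agents $j$. Centralised control is the case $D_{ij}=0$. Forwarding all measurements along a connected graph gives another case.

**Theorem 4 (Computable cases).** *Let Assumption 1 hold. Let $\gamma^*$ be the supremum of the values tolerated either by memoryless local controllers, or by sharing controllers with given finite delays. For any rational $\epsilon>0$, Algorithm 1 terminates and returns $\hat\gamma$ with $\gamma^*-\epsilon\le\hat\gamma\le\gamma^*$.*

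*Proof.* See Appendix B.4.

The algorithm combines two standard tools: finite abstractions (Tabuada, 2009) and the treatment of delayed sharing by a coordinator (Nayyar, Mahajan, & Teneketzis, 2011). No efficiency is claimed.

In the *grid game* with parameters $(\gamma,h)$, all coordinates of states and inputs are multiples of $h$, and inputs lie in $\mathcal U$. The state starts at zero, and an opponent chooses each successor among the grid points of $Ax+Bu+\gamma\mathcal W$. The game is *won* if a controller of the given class keeps the state in $\mathcal X$.

**Algorithm 1 (Offline computation of the tolerable disturbance).**

1. Set $\bar\gamma=\max\bar x/\min\bar w$ and $\alpha=\epsilon/(\bar\gamma+3)$.
2. Set $h=\alpha\min\{\min\bar w/(\|A\|+\|B\|+1),\ \min\bar x\}$.
3. Solve the grid game for $\gamma=\alpha,2\alpha,\dots$ until it is first lost.
4. Return $\hat\gamma=\max\{0,(\gamma-2\alpha)/(1+\alpha)\}$.

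**Remark 2.** The local gains of Wang and Manzie (2020) are memoryless local controllers. Theorem 4 and Corollary 1 show that even the best nonlinear law of that class can be worse than a finite-state one by an arbitrarily large factor on $\mathcal G_*$. Their online DMPC solves a coupled problem by iterated communication. On a connected graph it is a sharing controller, so Theorem 3 does not apply to it.

## 6 Illustrative example

A small gain system shows why a margin does not erase discrete information. Take two gains with $\mu_0(k)+\mu_1(k)=1$, and suppose that they should store one bit.

The linear equation $\mu_0(k)=\mu_0(k-1)$ does not achieve this. An approximate solution may drift by $e$ per round and reverse the bit in about $1/e$ rounds. Now impose instead

$$\mu_0(k)\mu_1(k-1)=0,\qquad\mu_1(k)\mu_0(k-1)=0,$$

with $e<1/16$. At each round $k\ge1$, the larger gain exceeds $1/4$. A change of its index would make one product exceed $1/16$, so the index never changes. By Theorem 2, every local controller that tolerates $1/C$ keeps this bit forever, although the plant forgets its state in finitely many steps.

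## 7 Conclusions

For linear networks with box constraints, the largest disturbance tolerated by local controllers with memory cannot be approximated within any constant factor. It becomes computable when memory is removed or when all measurements are shared with bounded delay.

The negative result is a worst-case statement about constraint satisfaction. The graph $\mathcal G_*$ is large, and the ratios between box widths grow with $C$ and $L$. We have not determined the least number of agents needed, or whether two communicating teams suffice in place of three.

## Appendix A: Proofs in Section 4

### A.1 Proof of Theorem 1

Sources, sums and relays apply zero input. Decision agents apply zero at negative rounds, where we set all gains to zero. For $k\ge0$, they act as follows.

- Agent $q_j$ rounds its reading divided by $8\delta$ to a nearest integer. It applies the residue $\sigma_j(k)\in\{0,1,2\}$ of this integer modulo $3$.
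- Agents $f_{j,\sigma}$ and $f^\circ_{j,\sigma}$ apply the fractional part of $(y-8\delta\sigma)/(24\delta)$, where $y$ is their reading.
- Agents $g_a,F_{a,s},H_{a,s}$ round their readings of $q_{J_a}$ and evaluate $\theta_a(k)$ from the exact solution. They apply this gain times their other reading.

This controller is local. It is finite-state if the solution is, since waiting for round $0$ needs only a finite counter.

Each path adds an error of at most $2S\rho=\zeta$, and each agent other than a source adds at most $\rho\le\zeta$. A sum whose absolute coefficients add up to $c$ therefore has error at most $(c+1)\zeta$. Since $2\zeta<1/2$, all agents recover the same symbols. Hence

$$g_a=\theta_ab\pm2\zeta,\qquad F_{a,s}=\theta_as\pm2\zeta,\qquad H_{a,s}=\theta_a(b+s)\pm5\zeta.$$

We bound the tests using $\eta\le1/20$, $\eta\beta\le1/10$, $\delta\le1/480$ and $\zeta\le\delta/5$.

*Ports.* The test $H_{a,s}-g_a-F_{a,s}$ is at most $9\zeta+4\zeta=13\zeta$ in absolute value.

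*Equations.* We have $F_{a,p^-}(k)=\theta_a(k)p(k-1)\pm4\zeta$. Thus (4) gives

$$s_\ell(k)=\eta\,\ell(k)\,p(k-1)\pm2\zeta.$$

For $k\le0$ we have $p(k-1)=0$, and for $k\ge1$ the equation holds. The associated test, $s_\ell$ or $F_{a,s_\ell}$, is therefore at most $4\zeta$.

*Symbols.* If $k<0$ or $\sigma_j(k)=\sigma$, then $\nu_{j,\sigma}(k)=0$ and the test is at most $2\zeta$.

Otherwise, the reading of $q_j$ is at distance at least $4\delta$ from the set $8\delta(\sigma+3\mathbb Z)$, where the fractional part jumps. The readings of $f_{j,\sigma}$ and $f^\circ_{j,\sigma}$ are $\xi_j+\delta p\pm4\zeta$ and $\xi_j\pm\zeta$. Both are within $2\delta+5\zeta\le3\delta$ of the reading of $q_j$, so they lie on the same affine piece. It follows that

$$f_{j,\sigma}-f^\circ_{j,\sigma}=\frac p{24}\pm\Big(\frac{5\zeta}{24\delta}+2\zeta\Big).$$

By (5), $|s_{j,\sigma}|\le\zeta/(96\delta)+2\zeta$. The test is then at most $\zeta/(96\delta)+4\zeta$.

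Every test is thus at most $\zeta/\delta=\varepsilon/C$.

It remains to check the other bounds. Sources are at most $2$, signals entering a port are at most $2+2\zeta$, and the sums $b+s$ are at most $4+5\zeta$. Also $|y_j|\le3$, and the gains lie in $[0,1]$. All other states and all decision inputs are therefore at most $5$.

Finally, a state at time $t$ carries a signal of a round at most $t-1$, and a test of round $k$ uses the equations at round $k$ only. This gives the last claim. ∎

### A.2 Proof of Theorem 2

By Remark 1, we may assume that the controller keeps $(x,u)$ in $C\mathcal X\times C\mathcal U$ for all disturbances in $\mathcal W$. Steps 1–5 treat a local controller, and Step 6 treats teams.

**Step 1: reduction to the circuit.** Prescribe source values in $[-1,1]$, and define the disturbance recursively:

- at a decision, set $w_i=0$;
- at a sum or relay, set $w_i=-u_i$;
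- at a source, set $w_i$ to the prescribed value minus $u_i$.

As long as past disturbances are admissible, the agents other than decisions have $|u_i|\le\rho$. By induction, the whole disturbance sequence lies in $\mathcal W$. Call the resulting trajectory a *run*.

In a run, sums and relays are exact. A decision agent observes its specified readings, its own state and delayed copies of that state. Its decision at round $k$ is therefore a fixed function of its readings up to round $k$. All decisions are at most $R$ and all tests at most $\varepsilon$ in absolute value.

By inspection of the circuit, $q_j$ depends only on $\xi_j$. Neither the decisions $F_{a,s}$ nor the signals $s$ that enter ports depend on $b$.

**Step 2: definition of the gains.** Fix $\xi_1,\xi_2$, a gain index $a$ and a round $k\ge0$. For $z\in[-1,1]$, let $G(z)$ be the value of $g_a(k)$ when $p=0$ and $b=z\mathbf 1_k$. Set

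$$\varphi(z)=G(z)-G(0),\qquad\theta_a(k)=\varphi(1).$$

Then $|\varphi|\le2R=10C$, and $\theta_a(k)$ depends only on $\xi_j(0),\dots,\xi_j(k)$, $j\in J_a$. We take $\Xi=\{0,\delta,\dots,1-\delta\}$. For a computable controller, $\theta_a(k)$ is obtained by simulating two rational runs.

**Step 3: every port multiplies increments by the gain.** Consider a port $[a,s]$ and two probes $p,\hat p$ that vanish before round $k-1$. Suppose that the corresponding signals $s,\hat s$ agree before round $k$, and that $z:=\hat s(k)-s(k)$ lies in $[-1,1]$.

Compare the run with probe $p$ and mask $z\mathbf 1_k$ to the run with probe $\hat p$ and mask $0$. The agent $H_{a,s}$ has identical readings up to round $k$, so it takes the same decision in both. Agent $g_a$ does not read the probe, so its decisions are $G(z)$ and $G(0)$. Subtracting the two port tests gives

$$\hat F_{a,s}(k)-F_{a,s}(k)=\varphi(z)\pm2\varepsilon.\qquad(7)$$

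Apply this to the port $[a,p]$, and write $F(z)$ for $F_{a,p}(k)$ under the probe $z\mathbf 1_k$. We obtain $F(z')-F(z)=\varphi(z'-z)\pm2\varepsilon$ for all $z,z'\in[0,1]$. Therefore, for $z,z'\ge0$ with $z+z'\le1$,

$$\varphi(z+z')=\varphi(z)+\varphi(z')\pm6\varepsilon,\qquad\varphi(-z)=-\varphi(z)\pm4\varepsilon.$$

Let $\psi(z)=\varphi(z)-\theta_a(k)z$ and $\Psi=\sup_{[0,1]}|\psi|$, which is finite.

- For $0\le z\le1/2$, the relation $\psi(2z)=2\psi(z)\pm6\varepsilon$ gives $|\psi(z)|\le\Psi/2+3\varepsilon$.
- For $1/2<z\le1$, the relation $0=\psi(1)=\psi(z)+\psi(1-z)\pm6\varepsilon$ gives $|\psi(z)|\le\Psi/2+9\varepsilon$.

Hence $\Psi\le18\varepsilon$, and $|\psi|\le22\varepsilon$ on $[-1,1]$. Substituting in (7), every port satisfies

$$\hat F_{a,s}(k)-F_{a,s}(k)=\theta_a(k)\big(\hat s(k)-s(k)\big)\pm24\varepsilon.\qquad(8)$$

**Step 4: the equations.** Let $k\ge1$, and compare $p=0$ with $\hat p=\mathbf 1_{k-1}$. By causality, $F_{a,p}$ is unchanged before round $k-1$, and $F_{a,p^-}$ is unchanged before round $k$. Thus $s_\ell$ is unchanged before round $k$.

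Apply (8) to $[a,p]$ at round $k-1$ and to $[a,p^-]$ at round $k$. By (4),

$$z:=\hat s_\ell(k)-s_\ell(k)=\eta\big(\ell(k)\pm24\beta\varepsilon\big).$$

Also $|z|\le2\eta\beta R=1$.

For an equation $\ell=0$, the signal $s_\ell$ is a test. Hence $|z|\le2\varepsilon$ and

$$|\ell(k)|\le2\varepsilon/\eta+24\beta\varepsilon\le e.$$

For an equation $\theta_a\ell=0$, the decision $F_{a,s_\ell}$ is a test. Then (8) gives $|\theta_a(k)z|\le26\varepsilon$, so

$$|\theta_a(k)\ell(k)|\le26\varepsilon/\eta+48R\beta\varepsilon=50\varepsilon/\eta\le e.$$

**Step 5: the symbols.** Fix $j,\sigma,k$ and the inputs before round $k$, and let the probe vanish before round $k$. The decision $f_{j,\sigma}(k)$ is then a function $f$ of the single reading $y_j(k)$.

Put $n=1/\delta=96R$. Each reading $l\delta$ with $0\le l\le n$ occurs in some run, so $|f(l\delta)|\le R$. Consequently,

$$\sum_{l=0}^{n-1}\Big(f((l+1)\delta)-f(l\delta)-\frac1{24}\Big)\le2R-\frac n{24}=-\frac n{48}.$$

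Choose $l$ whose term is at most $-1/48$, and set $\xi_j(k)=l\delta$.

Compare $p=0$ with $\hat p=\mathbf 1_k$. The decision $f^\circ_{j,\sigma}$ is unchanged. By (5), $s_{j,\sigma}$ is unchanged before round $k$, and its increment $z$ at round $k$ satisfies

$$\eta/48\le|z|\le\eta(2R+1)\le1.$$

The decision $F$ of this port is a test, so (8) gives $|\nu_{j,\sigma}(k)z|\le26\varepsilon$. Hence $|\nu_{j,\sigma}(k)|\le1248\varepsilon/\eta\le e$. Both conditions of Definition 4 hold.

**Step 6: teams.** A decision of round $k$ is taken at a time at most $k+2S$. The extra measurements were made at times at most $k-1$, so they concern rounds at most $k-2$.

In each comparison for round $k$ above, all sources agree up to round $k-2$. The extra information behind decisions of rounds up to $k$ is therefore the same in all runs compared, and the comparisons remain valid.

Finally, the measurements of team $j\in\{1,2\}$ are formed from $\xi_j,p,b$ and decisions of that team. This uses the requirement $J_a=\{1,2\}$ in (2). Gains with $J_a=\{j\}$ thus still depend only on $\xi_j$. ∎

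## Appendix B: Proofs in Section 5

### B.1 Proof of Lemma 1

Let $P_i$, $i=0,1$, be the set of $n$ such that program number $n$ outputs $i$ on input $n$. No computable binary sequence equals $1$ on $P_0$ and $0$ on $P_1$, as evaluating it at the number of its own program shows. Thus $\mathrm{Acc}=P_0+2$ and $\mathrm{Rej}=P_1+2$ are recursively inseparable.

Take a Turing machine with a one-way tape. Cell $0$ holds an end marker, which is never overwritten or passed. Initially, cells $1,\dots,L$ hold a mark, the head is on cell $L$, and the other cells hold an arbitrary binary *background*. The machine behaves as follows.

- For $L\ge2$, it treats the background as blank. It accepts if $L\in\mathrm{Acc}$, rejects if $L\in\mathrm{Rej}$, and otherwise runs forever.
- For $L=1$, it enumerates $P_0$ and $P_1$. It rejects on finding that the background fails to be $1$ on $P_0$ and $0$ on $P_1$.

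After acceptance, the configuration stays constant.

Record the control state in the cell under the head. The next content of a cell is then a function $\Phi$ of the triple centred at it. We let $\Phi$ ignore the left entry when the middle cell holds the end marker.

The tiles are all triples that do not contain the rejecting state, together with $\mathsf O,\mathsf I,\mathsf E,\mathsf Z_0,\mathsf Z_1$. The allowed pairs are exactly the following.

- Horizontally, $\mathsf O$ and $\mathsf I$ are followed by $\mathsf I$ or $\mathsf E$. The tiles $\mathsf E,\mathsf Z_0,\mathsf Z_1$ are followed by $\mathsf Z_0$ or $\mathsf Z_1$. A triple is followed by any triple whose first two entries are its last two.
- Above $\mathsf O,\mathsf I,\mathsf E,\mathsf Z_i$ is a triple whose middle entry is, respectively, the end marker, the mark, the mark with the initial control state, and the bit $i$.
- Above a triple is any triple whose middle entry is its image under $\Phi$.

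Property (a) is immediate. By induction, the middle entries of row $n\ge1$ of an $L$-tiling form the configuration after $n-1$ steps, on the background given by the bottom row. Conversely, a computation that never rejects gives an $L$-tiling, with a fixed left entry in column $0$.

For $L\in\mathrm{Acc}$ and zero background, only finitely many cells change, and only for finitely many steps. This proves (b).

For $L\in\mathrm{Rej}$, the machine rejects on every background, so there is no $L$-tiling. If it rejects after $T_L$ steps on zero background, the earlier configurations tile the rows $0,\dots,T_L$. A computable bound on $T_L$ would make $\mathrm{Rej}$ decidable, contrary to inseparability. This proves (c).

For $L=1$, the backgrounds that are never rejected are the sequences equal to $1$ on $P_0$ and $0$ on $P_1$. They exist, and none is computable. This proves (d). ∎

### B.2 Proof of Lemma 2

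(a) Before round $0$, place both players at the origin and the monitor in state $\mathrm{eq}$. Update them according to the symbols. By induction, the positions are equal in state $\mathrm{eq}$ and differ by $(1,-1)$ in state $\mathrm{sw}$.

The symbols, the tiles at the two positions and the monitor state therefore form a label at each round, and each label may precede the next. Define the gains as follows:

- $\mu_\lambda$ is $1$ for the current label and $0$ for the others;
- $\tau_j$ is the tile of player $j$;
- $\nu_{j,\sigma}$ is $0$ if $\sigma_j=\sigma$ and $1$ otherwise;
- $\chi=m/L$ if player 1 is at $(m,0)$ with $m\le L$, and $\chi=0$ otherwise.

The sum equation and (6a)–(6c) hold by construction. Equations (6d)–(6f) follow from Lemma 1(a), because $(m,0)$ with $m\ge1$ can only be entered from $(m-1,0)$. For a tiling as in Lemma 1(b), the coordinates can be capped at $Q$, which gives finite automata.

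(b) For each $j$, assign an input sequence to every word $\omega$ over $\{1,2\}$, consistently with prefixes, as follows. Fix $\xi_j(0)$. Using condition 2 of Definition 4, choose $\xi_j(1)$ with $|\nu_{j,0}(1)|\le e$. For the $n$-th letter $\sigma$ of $\omega$, choose $\xi_j(n+1)$ with $|\nu_{j,\sigma}(n+1)|\le e$. Always take the first suitable element of $\Xi$.

For words $\omega_1,\omega_2$ of equal length $n$, consider the gains at round $n+1$. Since $\sum_\lambda\mu_\lambda\ge1-e\ge1/2$, we can choose a label $\lambda(\omega_1,\omega_2)$ with $\mu_\lambda\ge1/(2|\Lambda|)$. For this label, each applicable second factor in (6) is at most

$$e':=2|\Lambda|e=\frac1{15CL^2|\Lambda|}$$

in absolute value. This has three consequences.

1. By (6a) and $e+e'<1$, the symbols of the label are the last letters of $\omega_1$ and $\omega_2$. For empty words they are $(0,0)$.
2. By (6b) and $e'<1/(2|\mathcal T|)$, the tile $t_j$ is the unique tile nearest to $\tau_j$. Here we use $|\Lambda|\ge|\mathcal T|$. Hence this tile is a function $t_j(\omega_j)$ of $\omega_j$ alone.
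3. By (6c) and $e<1/(4|\Lambda|^2)$, the label chosen for the prefixes of length $n-1$ may precede $\lambda(\omega_1,\omega_2)$.

The label of the empty words has $r=\mathrm{eq}$ and $t_1=\mathsf O$. By 1 and 3, the component $r$ then follows the monitor. It equals $\mathrm{eq}$ for the pairs $(\omega,\omega)$ and $(\omega12\omega',\omega21\omega')$. Therefore

$$t_1(\omega12\omega')=t_2(\omega21\omega')=t_1(\omega21\omega').$$

Adjacent transpositions connect all words with the same letter counts. So $t_1(\omega)=t(m,n)$ depends only on the number $m$ of ones and the number $n$ of twos. By 3, $t$ is a tiling, and $t(0,0)=\mathsf O$.

It remains to locate $\mathsf E$. Let $\chi_m$ be the counter for the pair $(1^m,1^m)$. If $t(1,0),\dots,t(m,0)\in\{\mathsf I,\mathsf E\}$, then (6d) and (6e) give

$$\chi_m=m/L\pm(m+1)e'.$$

Set $m_0=11CL$, so that $(m_0+2)e'<1/L$. If the tiles $t(1,0),\dots,t(m_0,0)$ were all $\mathsf I$, we would have $\chi_{m_0}>11C-1\ge10C$, which contradicts the bound.

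By Lemma 1(a), the first tile after $\mathsf O$ that differs from $\mathsf I$ is therefore $\mathsf E$, at some $m\le m_0$. Equation (6f) gives

$$|m/L-1|\le(m+2)e'<1/L,$$

so $m=L$ and $t$ is an $L$-tiling. Finding a tile takes finitely many evaluations and comparisons of gains, which proves the claim on computability. ∎

### B.3 Proofs of Theorem 3 and Corollaries 1 and 2

The systems $\mathcal E_L$ differ only in the value of a coefficient. The structural claims thus follow from Section 3.3.

Part (i) and the first half of (iii) follow from Lemma 1(b) and (d), Lemma 2(a) and Theorem 1.

If a team controller tolerates $1/C$, Theorem 2 and Lemma 2(b) give an $L$-tiling, which is computable when the controller is. Lemma 1(c) and (d) then give (ii) and the second half of (iii).

An algorithm distinguishing (i) from (ii), applied to $\Sigma(L,C)$, would separate $\mathrm{Acc}$ from $\mathrm{Rej}$. This proves Theorem 3.

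For Corollary 1, note that $\gamma_{\rm loc}\ge1$ for $L\in\mathrm{Acc}$ and $\gamma_{\rm loc}\le1/C$ for $L\in\mathrm{Rej}$. An approximation within a factor $K$ would separate these sets once $C>K^2$. Likewise, if $\hat\gamma>1/C$ held for every $L\in\mathrm{Acc}$, the test $\hat\gamma>1/C$ would separate them.

For Corollary 2, choose $L\in\mathrm{Rej}$ with $T_L>T(L)$. At rounds $k<T_L$, the players stay in the rows $0,\dots,T_L$. Use the construction of Lemma 2(a) on the partial tiling for these rounds, and set all later gains to zero. The last part of Theorem 1 and Theorem 3(ii) give the claim. ∎

### B.4 Proof of Theorem 4

Let $[\cdot]$ round each coordinate towards zero to a multiple of $h$. For $\gamma\ge\alpha$, the set $Ax+Bu+\gamma\mathcal W$ always contains a grid point.

*If $\gamma+\alpha$ is tolerated, the grid game is won.* Apply the controller to the grid histories and round its inputs. Any value outside an agent's input box is replaced by zero. The rounding error $B([u]-u)$ lies in $\alpha\mathcal W$. By induction, each play is therefore a closed-loop trajectory with disturbances in $(\gamma+\alpha)\mathcal W$, so it stays in $\mathcal X$.

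*If the grid game is won, $(\gamma-\alpha)/(1+\alpha)$ is tolerated.* Apply the winning controller to rounded measurements. For $w\in(\gamma-\alpha)\mathcal W$,

$$[x^+]-A[x]-Bu=w+A(x-[x])+([x^+]-x^+)\in\gamma\mathcal W.$$

The rounded trajectory is thus a play, and $x\in(1+\alpha)\mathcal X$. Rescaling as in Remark 1 gives the claim. Both constructions preserve the class of the controller.

*The grid game is decidable.* In the memoryless case there are finitely many controllers on the grid points of $\mathcal X$, and each is checked by a finite reachability computation.

In the sharing case, choose $D\ge1$ with $D\ge D_{ij}$ for all $i,j$. At time $k$, all agents know the states up to time $k-D$. A controller is therefore the same as a rule that selects, from those states, a table $\pi_k$ mapping $(x(k-D+1),\dots,x(k))$ to $u(k)$. Component $i$ of the table may use only the entries available to agent $i$. There are finitely many tables.

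Let a coordinator first announce $\pi_0,\dots,\pi_D$. Then, for $k=0,1,\dots$, the opponent reveals a successor $x(k+1)$ allowed by $\pi_k$, and the coordinator announces $\pi_{k+1+D}$. The coordinator loses if the state leaves $\mathcal X$. Its winning strategies correspond exactly to the winning sharing controllers. A position consists of the last $D$ states and the announced tables not yet used. This is a finite safety game with perfect information, which is solved by repeatedly deleting losing positions.

*Accuracy.* The state $x(1)$ ranges over a translate of $\gamma\mathcal W$, so $\gamma^*\le\bar\gamma$. By the second claim, the algorithm reaches a lost game.

Let $\gamma$ be the first lost level. The preceding win gives $\hat\gamma\le\gamma^*$, and if there is no preceding win then $\hat\gamma=0$. The loss gives $\gamma^*\le\gamma+\alpha$. Hence

$$\hat\gamma\ge\frac{\gamma^*-3\alpha}{1+\alpha}\ge\gamma^*-\alpha(\bar\gamma+3)=\gamma^*-\epsilon.\qquad∎$$
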